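\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Unique continuation from two instants]{Unique continuation from
two instants for generic wave equations, with applications to spectral
estimation and inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent {\bf Abstract.} We study the wave equation for a Baire
generic smooth metric on a compact connected manifold of dimension at
least two, with empty or strictly convex boundary. We prove that a wave
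vanishing near two points of a light ray vanishes in the whole causal
diamond between them. Consequently, the Cauchy data on a connected open
set $A$ at the two instants $0$ and $T$ determine the wave on
$(0,T)\times A$, provided that $T>\diam A$ and some reflected geodesic
of length $T$ has both ends in $A$. If $T$ also exceeds twice the
largest distance to $A$, these data determine the wave everywhere.
Under the same conditions a generic closed manifold is determined by
the metric on $A$ and the response on $A$ at the single time $T$.

\section{Introduction.}

Prony's method of spectral estimation recovers a sum of $N$
exponentials from its values at $2N$ instants. The Boundary Control
(BC) method interprets such a signal as the response of a dynamical
system \cite{AB}, and this point of view extends to infinite sums
\cite{AGM}. Avdonin, A.~Mikhaylov and V.~Mikhaylov \cite{AMM} applied
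it to the observation of a freely evolving system. For spectrally
controllable systems and generic initial states they recover the
spectrum of the generator and extend the observation to later times.
In passing to infinite sums, however, the finitely many samples are
replaced by a whole time interval.

We ask whether finitely many instants can suffice in a multidimensional
medium. Consider the system
\begin{equation}
\label{wave}
\left\{
\begin{array}{ll}
u_{tt}-\Delta_gu+qu=0 & \text{in } \R\times M,\\
u=0 & \text{on } \R\times\p M,
\end{array}
\right.
\end{equation}
on a compact connected Riemannian manifold with distance $d$. Let it be
observed on an open set $A$, and put $L(A)=\max_{z\in M}d(z,A)$. By
Tataru's theorem \cite{T}, a solution vanishing on $(0,T)\times A$
vanishes on the set
\begin{equation}
\label{cone}
\{(t,z):\ d(z,A)<t<T-d(z,A)\},
\end{equation}
and hence identically if $T>2L(A)$; see \cite{LL} for the quantitative
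version. The multidimensional BC method rests on this fact
\cite{BK,B07,HLOS}, as do recent results on passive measurements
\cite{FK}. More general observation sets in space-time are treated in
\cite{LLTT} under a geometric control condition, which requires every
light ray to meet the set. Observation at two instants is known to
suffice for the Schr\"odinger equation in $\R^n$, if one observes the
exterior of a ball \cite{WWZ}. We know of no such result for waves
observed on a small set. On a flat torus it is false for every $T$,
because a plane pulse can avoid a small ball at both instants.

We show that this behaviour of the torus is exceptional. Suppose that
$\dim M\geqslant2$, that $\p M$ is empty or strictly convex, that
$q=0$, and that $g$ belongs to a certain residual set of smooth metrics.
This set does not depend on $A$, $T$ or the solution. We prove the
following.
\begin{itemize}
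\item[1)] If a geodesic of length $T$, possibly reflected, joins $x$ to
$y$, then every solution vanishing near $(0,x)$ and $(T,y)$ vanishes for
$d(x,z)\leqslant t\leqslant T-d(z,y)$ (Theorem \ref{main}).

\item[2)] If $A$ is connected, $T>\diam A$, and such a geodesic has
both ends in $A$, then zero Cauchy data on $A$ at the instants $0$ and
$T$ force the solution to vanish on the same set (\ref{cone}) as in
Tataru's theorem (Theorem \ref{two}). For $T>2L(A)$ this gives
uniqueness on all of $M$. Up to borderline cases, both the geodesic and
the inequality $T>2L(A)$ are necessary for that (Proposition
\ref{sharp}).

\item[3)] If, in the situation of 2), $M$ is closed and $T>2L(A)$, then
$g|_A$ and the response on $A$ at the single time $T$ determine the
spectrum, the response at all times, and $(M,g)$ among all closed
connected manifolds (Theorem \ref{inv}).
\end{itemize}
Statements 1) and 2) also hold for generic smooth potentials on a fixed
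analytic manifold, with empty or strictly convex boundary, whose
periodic geodesics are meagre; a Euclidean ball is an example. The set
$A$ may be arbitrarily small, so that most light rays are never
observed. The results concern uniqueness: we obtain no stability
estimates and exhibit no individual metric of the residual set.

The proof starts from the observation that the wave scattered by a
small positive bump in an analytic medium cannot be hidden at both ends
of a ray through the bump. Here we use two known ideas: the derivation
of uniqueness from analytic wave front sets \cite{H71}, and the Green
identity which excludes purely imaginary transmission eigenvalues
\cite{CCG}. A category argument then shows that, generically, the
complement of the support of a solution contains every light ray whose
ends it contains. An extremal argument passes from rays to diamonds.

The second section collects the facts on rays and local unique
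continuation that we need. The third section contains the main theorem
and its proof. In the fourth section we apply it to the recovery of the
state, to spectral estimation and to the extension of the inverse data.

\section{Rays and local unique continuation.}

Let $M$ be a compact connected smooth manifold of dimension
$n\geqslant2$ with interior $M^\circ$. We consider only metrics for
which $\p M$ is empty or strictly convex. A \emph{ray} is a unit speed
geodesic $\gamma$ which is reflected transversally at $\p M$ by the
usual law. Its graph $\{(t,\gamma(t))\}$ is a \emph{light ray}.

We use the standard consequences of strict convexity. Every unit vector
over $M^\circ$ generates a ray defined on $\R$, with finitely many
reflections on bounded intervals \cite[\S24.3]{H3}, and this ray
depends continuously on the vector and the metric. Any two points are
joined by a shortest geodesic. It lies in $M^\circ$ except possibly for
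its ends, where it is transversal to $\p M$. Small balls are
geodesically convex.

\begin{assumption}
\label{A1}
The pair $\xi=(g,q)$ ranges over one of the following spaces
$\mathcal X$, with the $C^\infty$ topology.
\begin{itemize}
\item[a)] $q=0$, and $g$ is any smooth metric for which $\p M$ is
empty or strictly convex.
\item[b)] $M$, $\p M$ and $g$ are fixed and real analytic, $\p M$ is
empty or strictly convex, and the vectors generating periodic rays form
a meagre set; $q$ is any smooth real function.
\end{itemize}
\end{assumption}

Both are Baire spaces. Flat tori and Euclidean balls satisfy b). In
case a) we fix an analytic structure on $M$ in which $\p M$ is analytic.
In both cases the analytic elements are dense in $\mathcal X$, by the
embedding theorem \cite{G} and the Weierstrass theorem.

We write $H=-\Delta_g+q$ and $P=\p_t^2+H$. A \emph{wave} is a real
solution of (\ref{wave}) with Cauchy data in $L^2(M)\times H^{-1}(M)$.
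The convolution of a wave in $t$ with a function from $C_0^\infty(\R)$
is a wave which is smooth on $\R\times M$. We denote by $Z(u)$ the
complement of $\supp u$; it is relatively open in $\R\times M$.

We rely on two known theorems.

\smallskip
{\bf (U)} \emph{Local uniqueness} \cite{T}. Let $v$ be a smooth
solution of $Pv=0$ near a point $z_0\in\R\times M^\circ$, and let
$\phi$ be a smooth function with $|\p_t\phi|<|\nabla_x\phi|_g$ at
$z_0$. If, near $z_0$, $v$ vanishes where $\phi<\phi(z_0)$, then $v$
vanishes near $z_0$.

\smallskip
{\bf (P)} \emph{Propagation of analytic singularities} (\cite{H71} in
the interior, \cite{Sj} at reflections). Let $\xi$ be analytic. We call
a real function $v$ \emph{regular} on a ray $\gamma$ at a time $t$ with
$\gamma(t)\in M^\circ$ if the covectors $\pm(dt-g(\dot\gamma(t),\cdot))$
at $(t,\gamma(t))$ are not in its analytic wave front set. If $v$ is a
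smooth solution of (\ref{wave}) near a segment of a light ray with
interior ends, then regularity at one end implies regularity at the
other. A solution which is regular at an interior point on all rays
through it is analytic near this point.

\smallskip
The next lemma is the form taken for (\ref{wave}) by the timelike tube
theorem of Borchers \cite{Bo}; see also \cite{SW}. We include its short
proof.

\begin{lemma}
\label{tube}
Let $\Omega\subset M^\circ$ be open and let $v$ be a smooth solution of
$Pv=0$ in $\R\times\Omega$.
\begin{itemize}
\item[a)] Let $c_s:[a,b]\to\Omega$, $0\leqslant s\leqslant1$, be a
continuous family of curves with a common Lipschitz constant less than
$1$. If the graph of $c_0$ and the ends of all the graphs lie in
$Z(v)$, then all the graphs lie in $Z(v)$.
\item[b)] If $[a,b]\times\{x\}\subset Z(v)$ and a path of length $\ell$
joins $x$ to $y$ in $\Omega$, then
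$(a+\ell,b-\ell)\times\{y\}\subset Z(v)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $r>0$ so small that the closed balls of radius $4r$ centered on
the curves lie in convex normal neighborhoods contained in $\Omega$,
and that the sets $\{t\}\times\overline B(c_s(t),4r)$, $t=a,b$, lie in
$Z(v)$ for all $s$. Suppose that the graph of $c_s$ lies in $Z(v)$.
Approximate $c_s$ within distance $r$ by a smooth curve $c$ with
$|\dot c|<1$ whose graph also lies in $Z(v)$, and put
$\phi(t,x)=d(x,c(t))$.

Assume that $\supp v$ meets the tube
$\{a\leqslant t\leqslant b,\ \phi\leqslant2r\}$. The minimum of $\phi$
on the intersection is positive and is attained at a point with
$a<t<b$. There $|\p_t\phi|<1=|\nabla_x\phi|$, which contradicts (U). So
the tube lies in $Z(v)$. It contains the graphs of all $c_{s'}$ within
distance $r$ of $c_s$, and a) follows in finitely many steps.

For b), apply a) to the curves which run along an initial part of the
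path with a fixed speed close to $1$, wait, and return to $x$.
\end{proof}

We call a ray \emph{simple} if its extension to $\R$ is not periodic
and never meets $\p M$ orthogonally.

\begin{lemma}
\label{simple}
For $\xi$ in a residual set $\mathcal R_0\subset\mathcal X$, the
vectors generating simple rays are dense. If $\gamma$ is a simple ray
on a compact interval, then for a dense set of times $t$ the point
$\gamma(t)$ lies in $M^\circ$ and is visited by $\gamma$ only once.
\end{lemma}
\begin{proof}
The vectors whose rays meet $\p M$ orthogonally lie in countably many
smooth images of $n$-dimensional manifolds. Since $n<2n-1$, they form a
meagre set. This proves the first claim in case b).

In case a), identify unit vectors with directions. For an integer $N$
and a set $W$ from a countable base of open sets of directions over
$M^\circ$, consider the metrics for which every direction in $W$ has a
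period not exceeding $N$. They form a closed set. It suffices to show
that it has no interior, for then, generically, the closed set of
directions with a period at most $N$ is nowhere dense for every $N$.

Suppose that it contains a nonempty open set $\mathcal N$. Let
$\ell(g,v)$ be the least period, and choose $(g,v)\in\mathcal N\times W$
with $2\ell(g,v)>\sup_{\mathcal N\times W}\ell$. Every limit value of
$\ell$ at $(g,v)$ is a positive multiple of $\ell(g,v)$, and therefore
equals $\ell(g,v)$. Thus near $(g,v)$ the period is a transversal
crossing time close to $\ell(g,v)$, and it depends smoothly on
parameters. For $g_\eta=e^{2\eta\beta}g$ the first variation formula
for the length of a closed ray gives
\begin{equation*}
\p_{v'}\ell(g_\eta,v')=0,\qquad
\p_\eta\ell(g_\eta,v')\big|_{\eta=0}=\int_{\gamma_{v'}}\beta\,ds .
\end{equation*}
Hence the integral is independent of $v'$ in a fixed connected
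neighborhood of $v$, for every smooth $\beta$. This is false if
$\beta\geqslant0$ vanishes on $\gamma_v$ and is positive at the base
point of $v'$.

If the second claim fails, there are distinct $s_j\to s$ and times
$t_j\to t$, $t_j\ne s_j$, with $\gamma(s_j)=\gamma(t_j)$ and
$\gamma(s)\in M^\circ$. Then $t\neq s$ and
$\dot\gamma(t)=\pm\dot\gamma(s)$. With the plus sign the ray is
periodic. With the minus sign it reverses its direction at the time
$(s+t)/2$, which is an orthogonal reflection.
\end{proof}

\section{The zero set of a wave in a generic medium.}

For $x,y\in M$ and $T>0$ we introduce the \emph{causal diamond}
\begin{equation*}
D_T(x,y)=\{(t,z)\in\R\times M:\ d(x,z)\leqslant t\leqslant T-d(z,y)\}.
\end{equation*}

\begin{theorem}
\label{main}
Under Assumption \ref{A1} there is a residual set
$\mathcal R\subset\mathcal X$ with the following property. Let
$\xi\in\mathcal R$, let $u$ be a wave, and let some ray of length $T$
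join $x$ to $y$. If $(0,x)$ and $(T,y)$ belong to $Z(u)$, then
$D_T(x,y)\subset Z(u)$.
\end{theorem}

The proof occupies the rest of the section.

\subsection{A bump in an analytic medium}

Let $\gamma:[t_-,t_+]\to M$ be a ray with ends in $M^\circ$, let
$\delta>0$, and let $\mathcal V\subset\R\times M$ be open. We say that
the triple $(\gamma,\delta,\mathcal V)$ is \emph{admissible} if
\begin{itemize}
\item[1)] $t_-<-15\delta$, $t_+>15\delta$, and the point $p=\gamma(0)$
is visited by $\gamma$ only once;
\item[2)] $\exp_p$ embeds the closed ball of radius $15\delta$ into
$M^\circ$;
\item[3)] $\mathcal V$ contains the three segments
\begin{equation*}
[t_\pm-15\delta,t_\pm+15\delta]\times\{\gamma(t_\pm)\},\qquad
[-15\delta,-\delta]\times\{p\}.
\end{equation*}
\end{itemize}
These conditions persist under small changes of the metric and of the
vector $\dot\gamma(0)$, including its base point.

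For small $\rho>0$ put $B_\rho=B(p,\rho)$,
$\psi=\rho^2-d(\cdot,p)^2$, and
\begin{equation*}
\sigma=\eta e^{-1/\psi}\ \text{ in } B_\rho,\qquad
\sigma=0\ \text{ outside } B_\rho,\qquad \eta>0.
\end{equation*}
We define $\xi_\sigma=(e^{2\sigma}g,0)$ in case a) and
$\xi_\sigma=(g,q+\sigma)$ in case b). For fixed $\rho$ we have
$\xi_\sigma\to\xi$ in $\mathcal X$ as $\eta\to0$.

\begin{lemma}
\label{bump}
Let $\xi$ be analytic and let $(\gamma,\delta,\mathcal V)$ be
admissible. If $\rho$ is small enough, then for all $\eta>0$ every
smooth wave $u$ for $\xi_\sigma$ which vanishes on $\mathcal V$
vanishes on $(-\delta,\delta)\times B_\rho$.
\end{lemma}
\begin{proof}
The operator $P$, the distance and the rays refer to $\xi$. In case a)
put $\kappa=(n-2)/2$ and
\begin{equation*}
v=e^{\kappa\sigma}u,\qquad m=e^{2\sigma}-1,\qquad
V=\kappa\Delta_g\sigma+\kappa^2|\nabla\sigma|^2.
\end{equation*}
In case b) put $v=u$, $m=0$, $V=\sigma$. In both cases
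\begin{equation}
\label{source}
Pv=F:=-mv_{tt}-Vv,\qquad \supp F\subset\R\times\overline B_\rho .
\end{equation}
In $B_\rho$ we have
\begin{equation*}
\Delta_g\sigma=\sigma\left[|\nabla\psi|^2(\psi^{-4}-2\psi^{-3})
+\psi^{-2}\Delta_g\psi\right].
\end{equation*}
The bracket tends to $+\infty$ at $\p B_\rho$, so it is bounded below.
Since $m\geqslant2\sigma$ in case a), in both cases
\begin{equation}
\label{pos}
Q_\tau:=\tau^2m+V\geqslant\sigma\quad\text{for all large }\tau.
\end{equation}

We take $\rho$ so small that
$[-15\delta,-\delta]\times\overline B_{2\rho}\subset\mathcal V$. Then
$1_{\{t>-\delta\}}F$ is smooth. Let $w$ be the solution of
\begin{equation*}
Pw=1_{\{t>-\delta\}}F,\qquad w|_{\R\times\p M}=0,\qquad
w=0\ \text{ for } t\leqslant-\delta .
\end{equation*}
The difference $v-w$ solves (\ref{wave}) on
$(-15\delta,\infty)\times M$.

\smallskip
\emph{Step 1: $w$ vanishes near $(-\infty,8\delta]\times\{y\}$, where
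$y=\gamma(\delta)$.} Let $s\in[-2\delta,8\delta]$ and let $\alpha$ be
any ray with $\alpha(s)=y$. We claim that $w$ is regular on $\alpha$ at
the time $s$. If $\alpha$ avoids $\overline B_\rho$ on $[-3\delta,s]$,
this follows from (P), because $w=0$ near $t=-3\delta$.

Suppose that $\alpha$ meets $\overline B_\rho$ on this interval. As
$\rho\to0$, any limit of the arcs of such rays between
$\overline B_\rho$ and $y$ is a ray from $p$ to $y$ of length at most
$11\delta$. By 2) it is $\gamma|_{[0,\delta]}$. Hence
$\alpha(\cdot+s-\delta)\to\gamma$ on $[t_-,t_+]$, uniformly in $s$ and
$\alpha$. By 1) and 3), for small $\rho$ the light ray of $\alpha$ over
$[t_-+s-\delta,\,t_++s-\delta]$ has both ends in $\mathcal V$, and it
meets $\R\times\overline B_\rho$ only at times within $\delta/2$ of
$s-\delta$. These times lie strictly between $-4\delta$ and $s$.

Propagating from the two ends, we find that $v$ is regular on $\alpha$
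at the times $-4\delta$ and $s$. Near $t=-4\delta$ we have $v-w=v$. By
(P), applied to $v-w$ through the ball, $v-w$ is regular on $\alpha$ at
the time $s$. Therefore so is $w$, and the claim is proved.

Thus $w$ is analytic near $[-2\delta,8\delta]\times\{y\}$. It vanishes
for $t\leqslant-\delta$, and hence near the whole segment.

\smallskip
\emph{Step 2: localization.} Since $n\geqslant2$ and $\rho$ is small,
every point of $B_{2\rho}\setminus\overline B_\rho$ is joined to $y$ in
$M^\circ\setminus\overline B_\rho$ by a path of length less than
$2\delta$. Step 1 and Lemma \ref{tube}\,b) give
\begin{equation}
\label{annulus}
w=0\quad\text{on }(-\infty,6\delta]\times
(B_{2\rho}\setminus\overline B_\rho).
\end{equation}

\smallskip
\emph{Step 3: positivity.} Take a smooth function $\chi(t)$ equal to
$1$ for $t\leqslant5\delta$ and to $0$ for $t\geqslant6\delta$. For
$x\in B_{2\rho}$ and large real $\tau$ put
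\begin{equation*}
\widehat v(x)=\int_{-2\delta}^\infty e^{-\tau t}\chi(t)v(t,x)\,dt,
\end{equation*}
and define $\widehat w$ in the same way. Both $v$ and $w$ vanish on
$[-2\delta,-\delta]\times B_{2\rho}$, so $\widehat v$ and $\widehat w$
are $O(e^{\delta\tau})$. Integration by parts in $t$ gives, uniformly
on $B_{2\rho}$,
\begin{equation*}
(H+\tau^2)\widehat v=-Q_\tau\widehat v+O(e^{-5\delta\tau}),\qquad
(H+\tau^2)\widehat w=-Q_\tau\widehat v+O(e^{-5\delta\tau}).
\end{equation*}
By (\ref{annulus}), $\widehat w$ has compact support in $B_{2\rho}$.
Hence in $L^2(B_{2\rho})$
\begin{align*}
\left((H+\tau^2)\widehat w,\widehat w\right)
&=\left((H+\tau^2)\widehat v,\widehat w\right)+O(e^{-4\delta\tau})\\
&=\left(\widehat v,(H+\tau^2)\widehat w\right)+O(e^{-4\delta\tau})
=-\left(Q_\tau\widehat v,\widehat v\right)+O(e^{-4\delta\tau}).
\end{align*}
The left hand side is nonnegative for large $\tau$, and (\ref{pos})
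yields $\int\sigma\widehat v^{\,2}=O(e^{-4\delta\tau})$. So
$(\widehat v,\varphi)=O(e^{-2\delta\tau})$ for every
$\varphi\in C_0^\infty(B_\rho)$.

By the Phragm\'en--Lindel\"of and Paley--Wiener theorems, a compactly
supported continuous function whose Laplace transform is
$O(e^{-2\delta\tau})$ as $\tau\to+\infty$ vanishes for $t<2\delta$.
Therefore $v=0$ on $(-2\delta,2\delta)\times B_\rho$.
\end{proof}

\subsection{The residual set}

Fix a countable base of the topology of $\R\times M$ and a Hilbert norm
on $H_0^1(M)\times L^2(M)$. Let $\mathcal V$ be a finite union of basic
sets, $\mathcal W$ a basic set, and $N$ a positive integer. Denote by
$\mathcal F(\mathcal V,\mathcal W,N)$ the set of $\xi\in\mathcal X$ for
which there exists a wave $u$ such that
\begin{equation}
\label{closed}
\|(u,u_t)|_{t=0}\|_{H_0^1\times L^2}\leqslant N,\qquad
u=0\ \text{a.e. on }\mathcal V,\qquad
u\geqslant1\ \text{a.e. on }\mathcal W.
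\end{equation}
This set is closed. Indeed, if $\xi_j\to\xi$, then the corresponding
waves are bounded in $H^1$ on bounded time intervals, and a weak limit
point is a wave for $\xi$ satisfying (\ref{closed}). The boundary of a
closed set is nowhere dense, so the set
\begin{equation*}
\mathcal R=\mathcal R_0\setminus
\bigcup_{\mathcal V,\mathcal W,N}\p\mathcal F(\mathcal V,\mathcal W,N)
\end{equation*}
is residual. In the next three propositions $\xi\in\mathcal R$, $u$ is
a smooth wave, and $Z=Z(u)$.

\begin{proposition}
\label{vertical}
Let $\gamma:[t_-,t_+]\to M$ be a ray whose light ray has both ends in
$Z\cap(\R\times M^\circ)$. Let $t_-<t_0<t_+$, and let
$p=\gamma(t_0)\in M^\circ$ be visited only once. If, for some
$\varepsilon>0$, $Z$ contains $[t_0-\varepsilon,t_0)\times\{p\}$ or
$(t_0,t_0+\varepsilon]\times\{p\}$, then $(t_0,p)\in Z$.
\end{proposition}
\begin{proof}
By translating and reversing time we may assume that $t_0=0$ and that
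the first inclusion holds. For small $\delta$ the triple
$(\gamma,\delta,Z)$ is admissible. Cover its three segments by a finite
union $\mathcal V\subset Z$ of basic sets, and choose an open set
$\mathcal V'\Subset\mathcal V$ which still contains them. There are
neighborhoods $B$ of $p$ and $\mathcal N$ of $\xi$ such that for all
$p'\in B$ and $\xi'\in\mathcal N$ some ray $\gamma'$ of $\xi'$ with
$\gamma'(0)=p'$ makes $(\gamma',\delta,\mathcal V')$ admissible.

We show that $u=0$ on $(-\delta,\delta)\times B$. Suppose that
$u(t',p')\ne0$ at a point of this set. After multiplying $u$ by a
constant, we have $u\geqslant1$ on a basic set $\mathcal W\ni(t',p')$.
Then $\xi\in\mathcal F=\mathcal F(\mathcal V,\mathcal W,N)$ for some
$N$. By the definition of $\mathcal R$, $\xi$ is an interior point of
$\mathcal F$.

Choose an analytic $\xi'\in\mathcal N$ in the interior of $\mathcal F$.
Take the bump at $p'$ with $\rho$ given by Lemma \ref{bump}, and with
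$\eta$ so small that $\xi'_\sigma\in\mathcal F$. There is a wave for
$\xi'_\sigma$ satisfying (\ref{closed}). Convolving it in $t$ with a
narrow nonnegative kernel of integral one, we get a smooth wave which
vanishes on $\mathcal V'$ and is at least $1$ at $(t',p')$. This
contradicts Lemma \ref{bump}.
\end{proof}

\begin{proposition}
\label{convex}
If both ends of a light ray lie in $Z$, then the light ray lies in $Z$.
\end{proposition}
\begin{proof}
Let $\gamma:[t_-,t_+]\to M$ be the ray. Shortening it slightly, we may
assume that its ends are in $M^\circ$. Choose $\varepsilon>0$ such that
$[t_\pm-\varepsilon,t_\pm+\varepsilon]\times\{\gamma(t_\pm)\}\subset Z$.

First let $\gamma$ be simple, and let $G\subset(t_-,t_+)$ be the dense
set of times from Lemma \ref{simple}. If $t\in G$ and
$(t,\gamma(t))\in Z$, then
\begin{equation}
\label{window}
[t-\varepsilon,t+\varepsilon]\times\{\gamma(t)\}\subset Z.
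\end{equation}
Otherwise take $s$ of least modulus with $(t+s,\gamma(t))\notin Z$.
Then $0<|s|\leqslant\varepsilon$, and Proposition \ref{vertical},
applied to $\gamma(\cdot-s)$, gives a contradiction.

Now let $t'\in G$ and $|t'-t|<\varepsilon/2$. The points $\gamma(t)$
and $\gamma(t')$ are joined in $M^\circ$ by a path shorter than
$\varepsilon/2$. By (\ref{window}) and Lemma \ref{tube}\,b),
$(t',\gamma(t'))\in Z$. Starting near $t_-$, we reach every point of
$G$ in finitely many such steps. So $u=0$ along the light ray.

For arbitrary $\gamma$, all nearby light rays have their ends in $Z$,
and the simple ones are dense among them. By continuity $u$ vanishes
along all nearby light rays. These pass through all interior points
close to the given light ray, which therefore lies in $Z$.
\end{proof}

\subsection{From rays to diamonds}

\begin{proposition}
\label{diamond}
Let $c:[0,T]\to M^\circ$ be a curve with Lipschitz constant at most $1$
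whose graph lies in $Z$. Then $D_T(c(0),c(T))\subset Z$.
\end{proposition}
\begin{proof}
For $0\leqslant a\leqslant b\leqslant T$ let $D(a,b)$ be the set of
points $(t,x)$ such that
\begin{equation}
\label{ineq}
a+d(c(a),x)\leqslant t\leqslant b-d(x,c(b)).
\end{equation}
Suppose that $D(0,T)$ meets $\supp u$. By compactness we can choose
$a,b$ with $b-a$ minimal such that $D(a,b)$ contains a point
$(t_0,x_0)$ of $\supp u$. A point of $D(a,b)$ at which one of the
inequalities (\ref{ineq}) is strict belongs to the diamond of a shorter
interval. Hence
\begin{equation}
\label{strict}
\text{every point of $D(a,b)$ with a strict inequality in (\ref{ineq})
lies in $Z$.}
\end{equation}
At $(t_0,x_0)$ we thus have two equalities. Moreover $a<t_0<b$, because
the graph of $c$ lies in $Z$. Let $\alpha:[a,b]\to M$ be the unit speed
path formed by shortest geodesics from $c(a)$ to $x_0$ and from $x_0$
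to $c(b)$; then $\alpha(t_0)=x_0$.

If $\alpha$ has no corner at $t_0$, it is a ray, and the ends of its
graph lie in $Z$. This contradicts Proposition \ref{convex}.

So $\alpha$ has a corner; this includes the case $x_0\in\p M$. Put
$x_\pm=\alpha(t_0\pm\varepsilon)\in M^\circ$ with $\varepsilon$ small.
Then $d(x_-,x_+)<2\varepsilon$. Run through the shortest geodesic from
$x_-$ to $x_+$ with constant speed during
$[t_0-\varepsilon,t_0+\varepsilon]$. The speed is less than $1$, so
every point of the graph satisfies (\ref{ineq}), with at least one
inequality strict. By (\ref{strict}) the graph lies in $Z$. This
remains true if we use the time interval
$[t_0-\varepsilon',t_0+\varepsilon']$ with $\varepsilon'$ slightly
larger than $\varepsilon$.

Consider the broken curves which go from $(t_0-\varepsilon',x_-)$ to a
vertex $(t,x)\in\R\times M^\circ$ and then to $(t_0+\varepsilon',x_+)$,
along shortest geodesics with constant speeds. Let $x_1$ be the
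midpoint of $x_-$ and $x_+$. For the vertex $(t_0,x_1)$ we get the
curve just constructed. By convexity of small balls, the geodesic from
$x_1$ to $x_0$ stays within distance $\varepsilon$ of both $x_\pm$.
Since $\varepsilon'>\varepsilon$, the vertex can be moved along this
geodesic, and then to any interior point of a small neighborhood of
$(t_0,x_0)$, so that it stays interior and both speeds stay below $1$.
By Lemma \ref{tube}\,a), $u$ vanishes at all these points. Hence
$(t_0,x_0)\in Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\gamma:[0,T]\to M$ be the ray. There is $h\in(0,T/2)$ such that
all convolutions $\widetilde u$ of $u$ in $t$ with sufficiently narrow
kernels vanish on $(-2h,2h)\times B(x,2h)$ and on
$(T-2h,T+2h)\times B(y,2h)$. By Proposition \ref{convex} the light ray
lies in $Z(\widetilde u)$.

Fix $h'\in(0,h)$ such that $x'=\gamma(h')$ and $y'=\gamma(T-h')$ are
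interior points. Take the curve which rests at $x'$ during $[-h,h']$,
follows $\gamma$ to $y'$, and rests there until $T+h$. Near each
reflection replace it by a short chord. We obtain a curve in $M^\circ$
with Lipschitz constant at most $1$ and with graph in
$Z(\widetilde u)$. By Proposition \ref{diamond}, $\widetilde u$
vanishes for
\begin{equation*}
-h+d(x',z)\leqslant t\leqslant T+h-d(z,y').
\end{equation*}
This is a neighborhood of $D_T(x,y)$ which does not depend on the
kernel. So $u$ vanishes on it too.
\end{proof}

\section{Application to inverse problems.}

\subsection{Recovering the state from two instants}

\begin{assumption}
\label{A2}
The set $A\subset M^\circ$ is nonempty, open and connected,
$T>\diam A$, and some ray of length $T$ has both ends in $A$.
\end{assumption}

For every such set $A$, however small, the admissible times $T$ form an
unbounded set with bounded gaps. This follows from Khintchine's
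recurrence theorem, since the flow of rays preserves the Liouville
measure. If the flow is topologically mixing, as on a closed manifold
of negative curvature, then all large $T$ are admissible.

\begin{theorem}
\label{two}
Let $\xi\in\mathcal R$ and let $A$, $T$ satisfy Assumption \ref{A2}. If
a wave satisfies
\begin{equation}
\label{data}
u=u_t=0\quad\text{on }\{0\}\times A\ \text{ and on }\ \{T\}\times A,
\end{equation}
then it vanishes on the set (\ref{cone}), and in particular on
$(0,T)\times A$. If moreover $T>2L(A)$, then $u=0$.
\end{theorem}
\begin{proof}
By the finite speed of propagation, $\{0,T\}\times A\subset Z(u)$.
Exhausting $A$ by connected relatively compact open subsets which
contain the ends of the ray, and convolving in $t$, we reduce the proof
to the case of smooth $u$.

Call a pair $(x,y)\in A\times A$ good if $D_T(x,y)\subset Z(u)$. By
Theorem \ref{main} there is a good pair. Since $T>\diam A$, every pair
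has a connected neighborhood in $A\times A$ over which there is a
continuous family of curves $c_{x,y}:[0,T]\to M^\circ$ from $x$ to $y$,
with a common Lipschitz constant less than $1$. The graph of $c_{x,y}$
lies in $D_T(x,y)$. If one pair in the neighborhood is good, then all
these graphs lie in $Z(u)$ by Lemma \ref{tube}\,a), and all pairs in
the neighborhood are good by Proposition \ref{diamond}.

As $A\times A$ is connected, all pairs are good. The diamonds
$D_T(x,x)$, $x\in A$, cover (\ref{cone}). For $T>2L(A)$ this set
contains a neighborhood of $\{T/2\}\times M$, and so $u=0$.
\end{proof}

The observation can also be made on the boundary.

\begin{corollary}
Let $\xi\in\mathcal R$, let $\Gamma\subset\p M$ be open, and let some
ray of length $T>2\diam M$ have both ends on $\Gamma$. Suppose that a
wave of finite energy satisfies $\p_\nu u=0$ on $\Gamma$ for
$|t|<\varepsilon$ and for $|t-T|<\varepsilon$, with some
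$\varepsilon>0$. Then $u=0$.
\end{corollary}
\begin{proof}
We may assume that $u$ is smooth. Extend the coefficients smoothly
across $\Gamma$ and extend $u$ by zero. By (U),
$\{0,T\}\times\Gamma\subset Z(u)$. The diamond given by Theorem
\ref{main} contains a neighborhood of $\{T/2\}\times M$.
\end{proof}

The next statement shows that the conditions for global uniqueness in
Theorem \ref{two} are sharp.

\begin{proposition}
\label{sharp}
Let $\xi\in\mathcal X$ be arbitrary, let $T>0$, and let $A$ be a
nonempty open set with $\overline A\subset M^\circ$. Suppose that
$T<2L(A)$, or that no ray of length $T$ has both ends in $\overline A$.
Then the waves satisfying (\ref{data}) form a space of infinite
dimension.
\end{proposition}
\begin{proof}
In the first case take Cauchy data at $t=T/2$ supported in
$\{d(\cdot,A)>T/2\}$.

In the second case choose $\chi\in C_0^\infty(M^\circ)$, equal to $1$
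on $A$, such that no ray of length $T$ has both ends in $K=\supp\chi$.
Let $U(t)$ be the evolution group in $H_0^1\times L^2$. By the
propagation of $C^\infty$ singularities \cite{H3}, the operators
$\chi U(\pm T)\chi$ are compact. Hence the system
\begin{equation*}
f_0+\chi U(-T)\chi f_1=\chi y,\qquad
f_1+\chi U(T)\chi f_0=\chi U(T)y
\end{equation*}
is solvable for all $y$ in a subspace of finite codimension. For these
$y$ the wave with the initial data $y-\chi f_0-U(-T)\chi f_1$ satisfies
(\ref{data}).

The conditions $\gamma(0)\in K$ and $\gamma(T)\in K$ define disjoint
proper closed subsets of the connected set of unit vectors over
$M^\circ$. So some ray has $\gamma(0),\gamma(T)\in M^\circ\setminus K$.
Take $y=(0,y_1)$, where $y_1$ is a fixed radial cutoff near $\gamma(0)$
times a nonzero odd polynomial in $d(\cdot,\gamma(0))$. The wave with
the data $y$ is singular along $\gamma$, while the two correcting waves
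are microlocally smooth along it. So the resulting wave is not zero.
These $y$ form, together with zero, a space of infinite dimension.
\end{proof}

\begin{remark}
Genericity cannot be dropped from Theorem \ref{two}. On
$\R^n/\mathbb Z^n$ with $q=0$, let $A$ be a ball of diameter less than
$1/2$. For every $T$ there is a nonzero periodic function $f$ such that
$u=f(t-x_1)$ satisfies (\ref{data}).
\end{remark}

\subsection{Spectral estimation and extension of the inverse data}

Now let $M$ be closed, $q=0$, and let $\mathcal R$ be the residual set
of metrics from case a). For $f\in C_0^\infty(A)$ let $u^f$ be the wave
with the Cauchy data $(0,f)$ at $t=0$. The \emph{response at time $t$}
is the operator
\begin{equation*}
R(t)f=\left(u^f(t),u^f_t(t)\right)\big|_A
=\left(S(t)f,\,C(t)f\right)\big|_A,
\end{equation*}
where $S(t)=H^{-1/2}\sin(t\sqrt H)$ and $C(t)=\cos(t\sqrt H)$. Our
inverse data are $(A,g|_A)$ and the single operator $R(T)$.

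Let $\mathcal H=(H^1(M)/\R)\times L^2(M)$, with the energy product
\begin{equation*}
E(y,z)=(\nabla y_0,\nabla z_0)+(y_1,z_1).
\end{equation*}
The evolution group $U(t)$ preserves $E$, and its generator is
$\mathcal A(y_0,y_1)=(y_1,\Delta_gy_0)$. We denote by
$\mu_1\leqslant\mu_2\leqslant\ldots$ the eigenvalues of $-\mathcal A^2$.
They are $0$ and the positive eigenvalues of $-\Delta_g$, the latter
with doubled multiplicities.

Put $\mathcal D=C_0^\infty(A)\times C_0^\infty(A)$. On pairs
$\Phi=(f,h)\in\mathcal D^2$ we define the \emph{control operator} of
two impulses and the \emph{connecting form}:
\begin{equation*}
W\Phi=U(T)f+h,\qquad \mathcal C(\Phi,\Psi)=E(W\Phi,W\Psi).
\end{equation*}
The connecting form is determined by the inverse data, because $U(T)$
preserves $E$ and
\begin{equation}
\label{gram}
\begin{split}
E(U(T)f,h)={}&-\left(C(T)f_0+S(T)f_1,\Delta_gh_0\right)\\
&+\left(S(T)\Delta_gf_0+C(T)f_1,h_1\right).
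\end{split}
\end{equation}
The action $\mathcal A\Phi=(\mathcal Af,\mathcal Ah)$ is determined by
$g|_A$, and $W\mathcal A=\mathcal AW$.

\begin{theorem}
\label{inv}
Let $M$ be closed, let $g\in\mathcal R$, let $A$, $T$ satisfy
Assumption \ref{A2}, and let $T>2L(A)$.
\begin{itemize}
\item[a)] The spectrum is recovered from the inverse data by the formula
\begin{equation}
\label{minmax}
\mu_k=\inf_{Y}\ \max_{0\ne\Phi\in Y}
\frac{\mathcal C(\mathcal A\Phi,\mathcal A\Phi)}{\mathcal C(\Phi,\Phi)},
\end{equation}
where $Y$ runs over the $k$-dimensional subspaces of $\mathcal D^2$ on
which $\mathcal C$ is positive definite.
\item[b)] Let $(M',g')$ be any closed connected smooth Riemannian
manifold containing $(A,g|_A)$ as an open subset. If $R'(T)=R(T)$, then
$R'(t)=R(t)$ for all $t\in\R$, and $(M',g')$ is isometric to $(M,g)$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose a connected open set $A_0\Subset A$ which contains the ends of
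the ray and satisfies $T>2L(A_0)$. Let $\mathcal D_0$ be the
corresponding subspace of $\mathcal D$.

We first show that $W\mathcal D_0^2$ is dense in $\mathcal H$. Let $y$
be orthogonal to it, and let $u$ be the wave with the data $y$ at
$t=T$. Then $u_t=0$ and $u_{tt}=\Delta_gu=0$ on $\{0,T\}\times A_0$.
Theorem \ref{two}, applied to the wave $u_t$, gives $u_t=0$. So $u$ is
constant and $y=0$ in $\mathcal H$.

By the finite speed of propagation there is $\varepsilon>0$ such that
$U(s)\mathcal D_0\subset\mathcal D$ for $|s|<\varepsilon$. For
$\varphi\in C_0^\infty(-\varepsilon,\varepsilon)$ the operator
$\int\varphi(s)U(s)\,ds$ is continuous from $\mathcal H$ to the domain
of $\mathcal A$ with the graph norm, and it maps $W\mathcal D_0^2$ into
$W\mathcal D^2$. When $\varphi$ runs through an approximate identity,
these operators converge strongly to the identity on that domain. Hence
$W\mathcal D^2$ is a core for $\mathcal A$, and (\ref{minmax}) is the
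minimax principle for $-\mathcal A^2$.

In b), formula (\ref{gram}) shows that $\mathcal C'=\mathcal C$. So the
rule $JW\Phi=W'\Phi$ defines a linear isometry $J$ of $\mathcal H$ into
$\mathcal H'$. After decreasing $\varepsilon$, we have
$U(s)f=U'(s)f\in\mathcal D$ for $f\in\mathcal D_0$ and
$|s|<\varepsilon$. Therefore, for $f,h\in\mathcal D_0$,
\begin{equation*}
JU(s)W(f,h)=JW(U(s)f,U(s)h)=W'(U'(s)f,U'(s)h)=U'(s)JW(f,h).
\end{equation*}
By density $JU(s)=U'(s)J$ for $|s|<\varepsilon$, and by the group
property this holds for all $s$. Since $J$ is the identity on
$\mathcal D$, for $f,h\in C_0^\infty(A)$ and all $t$ we get
\begin{equation*}
(C(t)f,h)=E\bigl(U(t)(0,f),(0,h)\bigr)
=E'\bigl(U'(t)(0,f),(0,h)\bigr)=(C'(t)f,h).
\end{equation*}
Here, as above, the prime refers to $M'$. Integration in $t$ gives the
same equality for $S(t)$, so $R'(t)=R(t)$ for all $t$.

By Duhamel's formula the two manifolds have the same source-to-solution
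map for the wave equation on $(0,\infty)\times A$. For any nonempty open
set $A$, this map determines a complete connected Riemannian manifold
of dimension at least two up to isometry \cite[Theorem 2]{HLOS}.
\end{proof}

Formula (\ref{minmax}) plays the role of the generalized spectral
problems of \cite{AMM}. The variational way of passing from dynamical
to spectral data is due to Belishev \cite{B01}. What is new here is the
completeness of the states produced by two impulses.

\begin{remark}
Genericity cannot be dropped from Theorem \ref{inv} either. Let
$M=\R^3/\Lambda$, and let $\pm k$ be the only lattice vectors of length
$T>2\diam M$. If $A$ is a small enough ball, then by the Huygens
principle $R(T)$ depends only on $k$. It is unchanged under small
deformations of $\Lambda$ which fix $k$, and these can change the
volume of $M$.
\end{remark}

\end{document}
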